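# Global minimization of smooth piecewise star-convex functions: the exact complexity exponent

Claude

*Autonomous unpublished manuscript*

**Abstract** A function on $\mathbb R^n$ is piecewise star-convex if the space is covered by $m$ closed convex regions, on each of which the function is star-convex with respect to its regional minimizers. For $m\ge2$, the available convergence results for this class are local. We show that they become global under a regularity assumption, and we determine the cost of each additional region.

First, every Clarke stationary point of a locally Lipschitz, Clarke regular, piecewise star-convex or piecewise quasar-convex function is a global minimizer. Second, suppose that the gradient is $L$-Lipschitz and that every region has a center within distance $R$ of the initial point. For fixed $m$, a first-order method that does not know the regions finds a global $\varepsilon$-minimizer with $\widetilde{\mathcal O}((LR^2/\varepsilon)^{2^{m-2}})$ evaluations, in every dimension. In sufficiently high dimension, no randomized first-order method improves this exponent. Third, for weakly convex functions of this class with a bounded initial level set, the inexact proximal point method with bounded proximal parameters needs $\mathcal O(\varepsilon^{-2^{m-1}})$ iterations, and this exponent is attained. If the function is moreover piecewise strongly quasar-convex, the iteration count is polynomial in $m$ and logarithmic in $1/\varepsilon$.

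**keywords:** piecewise star-convexity; quasar-convexity; global optimization; oracle complexity; inexact proximal point method.

**AMS subject classifications:** 90C26, 90C60, 90C30, 65K05.

## 1 Introduction

Minimizing a general smooth function globally requires a number of evaluations that is exponential in the dimension [10]. Much of the theory of nonconvex optimization therefore looks for geometric conditions under which local methods reach a global minimizer at a dimension-free rate. The usual conditions compare every point with a global minimizer. A piecewise condition asks for much less, since it compares a point only with the best point of its own region. We study what such a condition implies about the global problem.

Star-convexity was introduced by Nesterov and Polyak [12], and quasar-convexity relaxes it by a parameter $\gamma\in(0,1]$. Accelerated methods with low-dimensional searches were developed for these classes by Nesterov, Gasnikov, Guminov and Dvurechensky [11]. Hinder, Sidford and Sohoni [9] obtained the bound $\widetilde{\mathcal O}(\gamma^{-1}\sqrt{LR^2/\varepsilon})$ for smooth functions, together with a nearly matching lower bound. Proximal methods for quasar-convex functions are analyzed in [1,6]. All these results concern a single region.

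Piecewise star-convex functions were studied by Díaz Millán, Ferreira and Ugon [7] for Frank–Wolfe methods, and by Ferreira, Gonçalves and Melo [8] for an inexact proximal point method. In [8], an accumulation point in the interior of a region is shown to minimize the function on that region. An $\mathcal O(1/k)$ rate towards the regional value holds once the iterates stop changing regions, and global optimality is obtained when there is one region. That paper ends by asking how the regional parameters of a piecewise quasar-convex function govern the global behavior of the method.

Our goal is to answer this question for Clarke regular functions, which include all continuously differentiable and all weakly convex functions. We prove that regularity excludes every nonglobal stationary point (Theorem 3.1). Our main result is quantitative. For smooth piecewise star-convex functions with a fixed number $m$ of unknown regions, the dimension-free first-order complexity of global minimization is
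$$\big(LR^2/\varepsilon\big)^{2^{m-2}},$$
up to logarithmic factors and constants depending on $m$. Here $L$ is the Lipschitz constant of the gradient, and $R$ bounds the distance from the initial point to a minimizer of each region. The case $m=1$ is known [9,10,15], and Theorems 5.1 and 6.1 settle every $m\ge2$. The optimal rates for one, two, three and four regions are thus $\varepsilon^{-1/2}$, $\varepsilon^{-1}$, $\varepsilon^{-2}$ and $\varepsilon^{-4}$: each additional region squares the complexity.

For the method of [8], applied to weakly convex functions with a bounded initial level set, the exact exponent is $2^{m-1}$. Under piecewise strong quasar-convexity, the dependence on $m$ is at most quadratic (Theorem 4.2). None of these statements assumes that a limit is interior or that the iterates settle in a region. They do not cover functions with concave kinks, such as the multimodal examples of [8], for which Theorem 3.1 fails.

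The qualitative result rests on a mountain pass argument in the spirit of Chang [4] and Pucci and Serrin [13]. Once nonglobal stationary points are excluded, a descent path joins each level to every lower level. This lets us carry a lower bound on the slope upwards, across the regional optimal values at which the regional inequalities degenerate. Each crossing squares the bound, much as in Sturm's error bound for linear matrix inequalities [14]. For the lower bound, we construct a function on which all $m-1$ squarings occur with exactly $m$ convex regions. We then hide it by the standard chain and random rotation technique [3,10,15].

Section 2 fixes the notation. Section 3 proves the absence of nonglobal stationary points and a global Łojasiewicz inequality. Section 4 treats the inexact proximal point method, and Section 5 presents the accelerated method. Section 6 contains the lower bounds, and Section 7 lists some open questions.

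## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $s_+:=\max\{s,0\}$. An *$\varepsilon$-minimizer* of $f$ is a point $x$ with $f(x)\le\inf f+\varepsilon$.

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke directional derivative $f^\circ$ and Clarke subdifferential $\partial f$. A point $x$ is *stationary* if $0\in\partial f(x)$. We use the following facts from [5, Chapter 2].

- The set $\partial f(x)$ is nonempty, convex and compact, and $\langle g,d\rangle\le f^\circ(x;d)$ for $g\in\partial f(x)$.
- The map $\partial f$ is locally bounded and has a closed graph. Local minimizers are stationary.
- For all $x,y$, we have $f(y)-f(x)=\langle g,y-x\rangle$ for some subgradient $g$ at a point of $[x,y]$.

The function $f$ is *regular* if the ordinary directional derivative $f'(x;d)$ exists and equals $f^\circ(x;d)$ for all $x,d$. Continuously differentiable functions are regular. Adding such a function preserves regularity and shifts $\partial f$ by its gradient.

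The function $f$ is *$L$-weakly convex* if $f+\frac L2\|\cdot\|^2$ is convex. It is then locally Lipschitz and regular, and
$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac L2\|y-x\|^2,\qquad\forall x,y,\quad\forall g\in\partial f(x).\tag{1}$$
It is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. An $L$-smooth function is $L$-weakly convex, and a gradient step with step size $1/L$ from $y$ decreases it by at least $\|\nabla f(y)\|^2/(2L)$.

## 3 Regular piecewise quasar-convex functions

We use the derivative-free form of quasar-convexity from [9, Lemma 10].

**Definition 3.1** Let $\mathcal C_1,\dots,\mathcal C_m$ be nonempty closed convex sets, called *regions*, that cover $\mathbb R^n$. A locally Lipschitz function $f$ is *piecewise quasar-convex (PWQC)* if, for each $i$, there are $\gamma_i\in(0,1]$, $\mu_i\ge0$ and a minimizer $a_i$ of $f$ on $\mathcal C_i$, called a *center*, such that
$$f(ta_i+(1-t)x)\le\gamma_itf(a_i)+(1-\gamma_it)f(x)-t\Big(1-\frac t{2-\gamma_i}\Big)\frac{\gamma_i\mu_i}2\|x-a_i\|^2\tag{2}$$
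for all $x\in\mathcal C_i$ and $t\in[0,1]$. It is *piecewise star-convex (PWSC)* if, moreover, (2) holds with $\gamma_i=1$ and $\mu_i=0$ for every minimizer $a_i$ of $f$ on $\mathcal C_i$.

We set
$$\gamma:=\min_i\gamma_i,\qquad\mu:=\min_i\mu_i,\qquad f^*:=\min_if(a_i)=\min_{\mathbb R^n}f.$$

**Remark 3.1** The PWSC class is that of [8, Definition 3.2]. Our upper bounds need only one center in each region, while our lower bounds use PWSC functions. If $p\ge0$ is convex and vanishes at all the centers, then $f+p$ is PWQC with the same regions, centers and $\gamma_i$, and with $\mu_i=0$.

In [8, Proposition 3.1], a subgradient inequality is proved in the interior of each region. Regularity extends it to the boundary.

**Proposition 3.1** *Let $f$ be regular and PWQC. Then*
$$\langle g,x-a_i\rangle\ge\gamma\big(f(x)-f(a_i)\big)+\tfrac{\gamma\mu}2\|x-a_i\|^2,\qquad\forall x\in\mathcal C_i,\quad\forall g\in\partial f(x).\tag{3}$$
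*Consequently, every stationary point of $f$ is a local minimizer.*

*Proof* We have $\langle g,a_i-x\rangle\le f^\circ(x;a_i-x)=f'(x;a_i-x)$. Subtracting $f(x)$ in (2), dividing by $t$ and letting $t\downarrow0$ gives (3). If $x$ is stationary, then (3) with $g=0$ shows that $x$ minimizes $f$ on every region containing it. These regions cover a neighborhood of $x$, since the remaining ones are closed and finite in number. □

**Theorem 3.1** *Every stationary point of a regular PWQC function is a global minimizer.*

*Proof* Suppose that $\bar x$ is stationary and $f(\bar x)>f^*$, and let $x^*$ be a center with $f(x^*)=f^*$. Add to $f$ the squared distance to a closed ball containing $\bar x$ and all the centers. By Remark 3.1, this preserves our assumptions, so we may suppose that $f$ has compact level sets.

For $t\ge f(\bar x)$, let $K_t$ be the connected component of $\bar x$ in $\{f\le t\}$. For large $t$ it contains $x^*$. Define
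$$c:=\inf\{t\ge f(\bar x):\ x^*\in K_t\},\qquad K:=\bigcap_{t>c}K_t.$$
As a nested intersection of compact connected sets, $K$ is compact and connected. It contains $\bar x$ and $x^*$, and $f\le c$ on $K$.

Let $Z$ be the set of stationary points in $M:=K\cap\{f=c\}$. This set is closed. By Proposition 3.1, each $z\in Z$ has an open neighborhood on which $f\ge c$. Every point of $K$ in that neighborhood is a local minimizer with value $c$, and hence belongs to $Z$. Thus $Z$ is also open in $K$. Since $x^*\notin Z$, we conclude that $Z=\varnothing$. In particular, $f(\bar x)<c$.

We now push $K$ below the level $c$. For each $z\in M$, separation and upper semicontinuity of $\partial f$ give a vector $d$ and a radius $r>0$ such that $\langle g,d\rangle\le-1$ for all subgradients $g$ at points of $B(z,2r)$. We take $r$ so small that this ball avoids $\bar x$ and $x^*$. Choose finitely many triples $(z_l,d_l,r_l)$ such that the open balls $B(z_l,r_l)$ cover $M$, and put
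$$\phi_l(y):=(r_l-\|y-z_l\|)_+,\qquad V(y):=\sum_l\phi_l(y)d_l.$$
For small $s>0$, the mean value theorem gives
$$f(y+sV(y))\le f(y)-s\sum_l\phi_l(y)<c,\qquad\forall y\in K.$$
The image of $K$ under $y\mapsto y+sV(y)$ is compact and connected, and it contains $\bar x$ and $x^*$. The maximum of $f$ on it is smaller than $c$, which contradicts the definition of $c$. □

**Remark 3.2** Regularity cannot be omitted: the PWSC function $\min\{x^2,(x-3)^2-1\}$ has a nonglobal local minimizer at $0$.

Theorem 3.1 also has a partial converse. Let $f$ be continuously differentiable with $\nabla f(z)\ne0$. Take a small truncated circular cone with half-angle $\pi/4$ and axis direction $\nabla f(z)$ that contains $z$ in its interior. Along each ray from the apex, the derivative of $f$ is positive and nearly constant. Hence (2) holds on this cone with $\mu_i=0$ and any prescribed $\gamma_i<1$. So, if the only stationary point of a $C^2$ function is a nondegenerate minimizer, then every compact set is covered by finitely many regions of quasar-convexity.

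### 3.1 A global Łojasiewicz inequality

Throughout this subsection, $f$ is PWQC and $L$-weakly convex. Fix $x_0$, and set
$$S:=\{f\le f(x_0)\},\qquad\Delta:=f(x_0)-f^*.$$
We work under either of the following assumptions, each with its own function $\omega$.

**(A)** $\operatorname{diam}S\le R$ and $\Delta\le\Lambda:=LR^2/\gamma^2$. In this case, $\omega(\delta):=\delta^2/\Lambda$.

**(B)** $\mu>0$ and $\kappa:=L/(\gamma^2\mu)\ge1$. In this case, $\omega(\delta):=2\delta/\kappa$.

The conditions $\Delta\le\Lambda$ and $\kappa\ge1$ can always be met by enlarging $L$. In both cases $S$ is compact; under (B), this follows from (2) with $t=1/2$, which gives quadratic growth on each region. In both cases $\omega$ is increasing, and $\omega(\delta)\le2\delta$ for $0\le\delta\le\Delta$.

For $t\in[f^*,f(x_0)]$, define the least slope at level $t$ by
$$G(t):=\min\{\|g\|:\ f(x)=t,\ g\in\partial f(x)\}.$$
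Let $f^*=v_1<\dots<v_\ell$ be the distinct values among the $f(a_i)$, so that $\ell\le m$. Put $v_{\ell+1}:=+\infty$, and call $I_j:=[v_j,v_{j+1})\cap[f^*,f(x_0)]$ the *$j$-th band*. Then
$$G(t)^2\ge L\,\omega(t-v_j),\qquad\forall t\in I_j.\tag{4}$$
Indeed, if $f(x)=t$ and $x\in\mathcal C_i$, then $f(a_i)\le v_j$ and $a_i\in S$. Under (A), inequality (3) gives $R\|g\|\ge\gamma(t-v_j)$. Under (B), it gives $\|g\|^2\ge2\gamma^2\mu(t-v_j)$, by the arithmetic–geometric mean inequality.

The bound (4) vanishes at the bottom of every band. The next lemma, which depends on Theorem 3.1, repairs this.

**Lemma 3.1** *If $f^*<s<t\le f(x_0)$, then $G(t)^2\ge G(s)^2-2L(t-s)$.*

*Proof* Take $y_0$ with $f(y_0)=t$ and $g_0\in\partial f(y_0)$ with $\|g_0\|=G(t)$. For $\lambda\ge2L$, let $y_{k+1}$ minimize $f+\frac\lambda2\|\cdot-y_k\|^2$, so that $g_{k+1}:=\lambda(y_k-y_{k+1})\in\partial f(y_{k+1})$. By (1),
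$$f(y_k)-f(y_{k+1})\ge\Big(1-\frac L{2\lambda}\Big)\frac{\|g_{k+1}\|^2}\lambda.\tag{5}$$
Adding two instances of (1) gives $\langle g_k-g_{k+1},y_k-y_{k+1}\rangle\ge-L\|y_k-y_{k+1}\|^2$. Hence $\|g_k\|\ge(1-L/\lambda)\|g_{k+1}\|$, and so $\|g_{k+1}\|^2-\|g_k\|^2\le(2L/\lambda)\|g_{k+1}\|^2$. Summing and using (5), we obtain
$$\|g_k\|^2\le G(t)^2+\frac{2L}{1-L/(2\lambda)}\big(t-f(y_k)\big).\tag{6}$$

By (5), the sequence stays in $S$ and $g_k\to0$. Its accumulation points are stationary, so Theorem 3.1 yields $f(y_k)\to f^*$. Let $k=k(\lambda)$ be the first index with $f(y_k)\le s$. By (6), $\|g_k\|$ is bounded independently of $\lambda$, and therefore $\|y_k-y_{k-1}\|\to0$ as $\lambda\to\infty$. Along a sequence of values $\lambda\to\infty$, the pair $(y_k,g_k)$ thus converges to some $(y,g)$ with $f(y)=s$ and $g\in\partial f(y)$. Passing to the limit in (6) proves the lemma. □

Given $\varepsilon\in(0,\Delta]$, define
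$$\eta_1:=\varepsilon/2,\qquad\eta_{j+1}:=\omega(\eta_j)/4,\qquad e_j:=\eta_1+\dots+\eta_j.$$
Since $\eta_{j+1}\le\eta_j/2$, induction gives $e_j+\eta_j\le\varepsilon$. Explicitly,
$$\eta_j=4\Lambda\Big(\frac\varepsilon{8\Lambda}\Big)^{2^{j-1}}\ \text{ under (A)},\qquad\eta_j=\frac\varepsilon2(2\kappa)^{1-j}\ \text{ under (B)}.\tag{7}$$

**Proposition 3.2** *Let $t\in I_j$ and $t\ge f^*+e_j$. Then:*

*a) if $t-v_j<\eta_j$, then $G(t)^2\ge2L\eta_j$;*

*b) $G(t)^2\ge L\,\omega(\max\{t-v_j,\eta_j\})$.*

*Proof* Statement (b) follows from (a), (4) and $\omega(\eta_j)\le2\eta_j$. We prove (a) by induction on $j$. For $j=1$ it is vacuous.

Let $j>1$ and $t-v_j<\eta_j$. Then $v_j>f^*+e_{j-1}$, so there is $s\in I_{j-1}$ with $s\ge f^*+e_{j-1}$ and $t-s<\eta_j$. By (b) for $j-1$, we have $G(s)^2\ge L\omega(\eta_{j-1})=4L\eta_j$. Lemma 3.1 now gives $G(t)^2\ge2L\eta_j$. □

Taking $\varepsilon=f(x)-f^*$ in Proposition 3.2(b) gives a Łojasiewicz inequality whose exponent depends only on the number of regions.

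**Corollary 3.1** *Under (A), every $x\in S$ and $g\in\partial f(x)$ satisfy*
$$\|g\|\ge\frac{4LR}\gamma\left(\frac{\gamma^2(f(x)-f^*)}{8LR^2}\right)^{2^{m-1}}.$$

## 4 Inexact proximal point method

We apply these estimates to the method proposed in [8].

> **Algorithm 1** Inexact proximal point method
>
> **Input:** $x_0\in\mathbb R^n$, $\{\lambda_k\}\subset(0,\infty)$ and $\{\sigma_k\}\subset[0,1)$.
>
> **Step 0.** Set $k\leftarrow0$.
>
> **Step 1.** With $\varphi_k:=f+\frac{\lambda_k}2\|\cdot-x_k\|^2$, find $x_{k+1}$ and $r_{k+1}\in\partial\varphi_k(x_{k+1})$ such that
> $$\|r_{k+1}\|\le\sigma_k\lambda_k\|x_{k+1}-x_k\|,\qquad\varphi_k(x_{k+1})\le\varphi_k(x_k).$$
>
> **Step 2.** Set $k\leftarrow k+1$ and go to Step 1.

The vector $g_{k+1}:=r_{k+1}+\lambda_k(x_k-x_{k+1})$ belongs to $\partial f(x_{k+1})$, and its norm is at most $2\lambda_k\|x_{k+1}-x_k\|$. Therefore,
$$f(x_k)-f(x_{k+1})\ge\frac{\lambda_k}2\|x_{k+1}-x_k\|^2\ge\frac{\|g_{k+1}\|^2}{8\lambda_k}.\tag{8}$$

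### 4.1 Asymptotic convergence analysis

**Theorem 4.1** *Let $f$ be regular and PWQC, and let $\sup_k\lambda_k<\infty$. Then every accumulation point of a sequence generated by Algorithm 1 is a global minimizer.*

*Proof* Since $f$ is bounded below, (8) gives $g_k\to0$. Every accumulation point is therefore stationary, and Theorem 3.1 applies. □

### 4.2 Iteration complexity analysis

We return to the setting of Section 3.1. The following counting lemma will also be used in Section 5.

**Lemma 4.1** *Assume (A). Let $\{t_k\}$ be a finite or infinite sequence in $[f^*+\varepsilon,f(x_0)]$ such that*
$$t_k-t_{k+1}\ge\min\{G(t_k),G(t_{k+1})\}^2/(8L).$$
*Then:*

*a) an interval of length at most $b$ on which $G^2\ge\Gamma>0$ contains at most $1+8Lb/\Gamma$ terms;*

*b) for each $\eta>0$, at most $18\Lambda/\eta$ terms $t_k\in I_j$ satisfy $t_k-v_j\ge\eta$, and at most $5$ terms $t_k\in I_j$ satisfy $t_k-v_j<\eta_j$;*

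*c) the first $p$ bands contain at most $42\Lambda/\eta_p$ terms.*

*Proof* The terms in an interval are consecutive, and in the situation of (a) successive terms differ by at least $\Gamma/(8L)$. This proves (a).

For $b=2^i\eta\le\Lambda$, inequality (4) gives $G^2\ge Lb^2/\Lambda$ on $I_j\cap[v_j+b,v_j+2b)$. This set contains at most $1+8\Lambda/b\le9\Lambda/b$ terms. Summing over $i\ge0$ proves the first part of (b). The second part follows from (a) and Proposition 3.2(a).

Thus $I_j$ contains at most $18\Lambda/\eta_j+5\le21\Lambda/\eta_j$ terms. Since $\eta_{j+1}\le\eta_j/2$, statement (c) follows. □

**Theorem 4.2** *Let $f$ be $L$-weakly convex and PWQC with $m$ regions. Run Algorithm 1 with $\lambda_k\le L$ and arbitrary $\sigma_k\in[0,1)$, and let $0<\varepsilon\le\Delta$. Then the number of indices $k$ with $f(x_k)-f^*\ge\varepsilon$ is at most*
$$11\left(\frac{8LR^2}{\gamma^2\varepsilon}\right)^{2^{m-1}}\qquad\text{under (A)},$$
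*and at most*
$$m+9m\kappa\Big(\ln\frac{3\Delta}\varepsilon+(m-1)\ln(2\kappa)\Big)\qquad\text{under (B)}.$$

*Proof* Under (A), inequality (8) allows us to apply Lemma 4.1(c) to $t_k=f(x_k)$. The bound then follows from (7).

Assume (B). Suppose that $f(x_k)$ and $f(x_{k+1})$ lie in $I_j$ and are at least $f^*+\varepsilon$, and write $\delta_k:=f(x_k)-v_j$. By (8) and Proposition 3.2(b),
$$\delta_k-\delta_{k+1}\ge\frac{\max\{\delta_{k+1},\eta_j\}}{4\kappa}\ge\frac{\delta_{k+1}+\eta_j}{8\kappa}.$$
So each such step divides $\delta_k+\eta_j$ by at least $1+1/(8\kappa)$. The band therefore contains at most $1+9\kappa\ln(1+\Delta/\eta_j)$ of the values in question. By (7), we have $1+\Delta/\eta_j\le3(\Delta/\varepsilon)(2\kappa)^{m-1}$. Summing over the bands completes the proof. □

## 5 An accelerated method

For smooth functions, the exponent in Theorem 4.2 can be halved. The difficulty is that momentum accumulated towards one center may be spoiled by gradients from other regions. We show that only the highest band needs acceleration, and that in this band the gradients from other regions produce enough descent to compensate.

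**Theorem 5.1** *Let $m\ge2$ and $0<\varepsilon\le LR^2$. Let $f$ be $L$-smooth and PWQC with at most $m$ regions, and assume that $\|a_i-x_0\|\le R$ for every $i$. There is a deterministic method that, given only $x_0,L,R,\gamma,m$ and $\varepsilon$, finds an $\varepsilon$-minimizer with $\mathcal O(Q\log^3Q)$ evaluations of $f$ and $\nabla f$, where*
$$Q:=\left(\frac{256LR^2}{\gamma^2\varepsilon}\right)^{2^{m-2}}$$
*and the implied constant is absolute.*

We first normalize the problem. By Remark 3.1, the function $f+\frac L2(\|\cdot-x_0\|-R)_+^2$ is PWQC with the same centers and optimal value. It is $2L$-smooth, and its $\varepsilon$-minimizers are $\varepsilon$-minimizers of $f$. Since $f(x_0)-f^*\le LR^2/2$, its initial level set has diameter at most $4R$.

Measure lengths in units of $4R/\gamma$ and values in units of $32LR^2/\gamma^2$, and call the resulting function and accuracy $f$ and $\varepsilon$ again. Then $f$ is $1$-smooth, $\operatorname{diam}S\le\gamma$, and (A) holds with $\Lambda=1$. With $\eta_j$ given by (7), we have
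$$\eta:=\eta_{m-1}=4/Q,\qquad\eta_m=\eta^2/4.$$

The method combines fixed-step linear coupling with restarts [2] and a line search of the type used in [9,11].

> **Algorithm 2** Accelerated method for the normalized problem
>
> **Step 0.** Set $x\leftarrow x_0$ and $N:=\lceil100/\eta\rceil$.
>
> **Epoch with parameter $h$.** Set $z\leftarrow x$, $K_h:=\lceil6/\sqrt h\rceil$ and $\alpha:=\gamma/\sqrt{2h}$. Repeat the following $K_h$ times: find $y\in[x,z]$ such that
> $$f(y)\le f(x),\qquad\langle\nabla f(y),y-z\rangle\le\gamma h/2,\tag{9}$$
> and set $x\leftarrow y-\nabla f(y)$ and $z\leftarrow z-\alpha\nabla f(y)$.
>
> **Sweep.** For each $h\in\{1,\frac12,\frac14,\dots\}$ with $h\ge\eta_m/4$, run $\lceil N/K_h\rceil$ epochs with parameter $h$.
>
> **Step 1.** Run $\lceil4\ln(1/\eta_m)\rceil+1$ sweeps and return $x$.

**Lemma 5.1** *A point satisfying (9) can be found with $\mathcal O(\log(2/h))$ evaluations.*

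*Proof* Let $\phi(s):=f(x+s(z-x))$. If $\phi(1)\le\phi(0)$, take $y=z$. Otherwise, use bisection to maintain an interval $[s,s']$ with $\phi(s)\le\phi(0)<\phi(s')$, until $(s'-s)\|z-x\|^2\le\gamma h/2$. The derivative $\phi'$ is positive somewhere in this interval, so $\phi'(s)\ge-\gamma h/2$. Then $y=x+s(z-x)$ satisfies (9), because $\langle\nabla f(y),y-z\rangle=-(1-s)\phi'(s)$.

All the points $x$ and $y$ lie in $S$, where $\|\nabla f\|\le\operatorname{diam}S\le1$. Hence $\|z-x\|\le\gamma+\alpha K_h=\mathcal O(\gamma/h)$, which gives the stated number of bisections. □

**Lemma 5.2** *Assume that $\ell=m$ and $v_m-v_{m-1}\ge\eta$. If a sweep starts with $\delta:=f(x)-v_m\ge\eta_m$, then it ends with $f(x)-v_m\le3\delta/4$.*

*Proof* The sweep uses some $h\in(\delta/4,\delta/2]$. Suppose that it decreases $f$ by less than $h$. Then $f(y)\ge v_m+h$ at all its points $y$.

Exactly one region has optimal value $v_m$, and its center $a$ lies in $S$. We claim that, with $g:=\nabla f(y)$,
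$$\langle g,y-a\rangle\ge\gamma h-2\gamma\|g\|^2/\eta.\tag{10}$$
If $y$ belongs to the region of $a$, this follows from (3). Otherwise, (3) applied in a region containing $y$ gives $\|g\|\ge f(y)-v_{m-1}\ge h+\eta$. In that case,
$$\langle g,y-a\rangle\ge-\gamma\|g\|\ge\gamma h-2\gamma\|g\|\ge\gamma h-2\gamma\|g\|^2/\eta.$$

Consider an epoch with parameter $h$, with points $y_k,z_k$ and gradients $g_k=\nabla f(y_k)$. Let $D<h$ be the decrease of $f$ during this epoch, so that $\sum_k\|g_k\|^2\le2D$. Expanding $\|z_{k+1}-a\|^2$ and summing, we find
$$\sum_k\langle g_k,z_k-a\rangle\le\frac{\|z_0-a\|^2}{2\alpha}+\frac\alpha2\sum_k\|g_k\|^2\le\frac{\gamma^2}{2\alpha}+\alpha h=\gamma\sqrt{2h}.$$
Combining this with (9) and (10) yields
$$4D/\eta\ge K_hh/2-\sqrt{2h}\ge K_hh/4.$$
The epochs with parameter $h$ contain at least $N$ iterations in total. Together they decrease $f$ by at least $Nh\eta/16>h$, a contradiction. Hence the sweep decreases $f$ by at least $h>\delta/4$. □

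*Proof of Theorem 5.1* Since $K_h\le N$, each value of $h$ takes at most $2N$ iterations in a sweep. There are $\mathcal O(\log Q)$ values of $h$ and $\mathcal O(\log Q)$ sweeps, so Lemma 5.1 gives the bound on the number of evaluations.

Suppose that the output is not an $\varepsilon$-minimizer. Let $t_k$ be the successive values $f(y)$ over the whole run. They exceed $f^*+\varepsilon$ and satisfy $t_k-t_{k+1}\ge G(t_k)^2/2$, so Lemma 4.1 applies. The last sweep alone contributes at least $N$ terms, while the bands of index at most $m-1$ contain at most $42/\eta<N$ terms. Hence $\ell=m$, and we distinguish two cases.

Assume first that $v_m-v_{m-1}\ge\eta$. Since $\Delta\le1$, Lemma 5.2 shows that the last sweep starts with $f(x)<v_m+\eta_m$. By Lemma 4.1, it contributes at most $5+42/\eta<N$ terms, a contradiction.

Assume now that $v_m-v_{m-1}<\eta$. Let $t\in I_m$ satisfy $t\ge f^*+\varepsilon$ and $t-v_m<\eta/2$. Since $e_{m-1}+\eta\le\varepsilon$, we have $v_m>f^*+e_{m-1}$. Choose $s\in I_{m-1}$ with $s\ge f^*+e_{m-1}$ and $t-s<\eta/2$. Proposition 3.2(a) gives $G(s)^2\ge2\eta$, and Lemma 3.1 gives $G(t)^2\ge\eta$.

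By Lemma 4.1(a), at most $5$ terms in $I_m$ therefore satisfy $t_k-v_m<\eta/2$. By Lemma 4.1(b), at most $36/\eta$ other terms lie in $I_m$. The whole run then has at most $5+78/\eta<N$ terms, again a contradiction. □

## 6 Lower complexity bounds

We now show that the exponents in Theorems 4.2 and 5.1 cannot be improved, even for $\gamma=1$. A *randomized first-order method* chooses each query point as a measurable function of a random seed and of the values and gradients received so far. Its output is counted as a query.

**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, and let $L,R,\varepsilon>0$ satisfy*
$$P:=\frac{cLR^2}{m^5\varepsilon}\ge8.$$
*Call $f$ admissible if it is $L$-smooth and PWSC with respect to $m$ polyhedra with pairwise disjoint interiors, each of which has a center within distance $R$ of $x_0=0$.*

*a) For all sufficiently large $n$ and every randomized first-order method on $\mathbb R^n$, there is an admissible $f$ such that, with probability at least $1/2$, none of the first $\lfloor P^{2^{m-2}}\rfloor$ queries is an $\varepsilon$-minimizer.*

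*b) There is an admissible $f$ on $\mathbb R^{m+1}$ with $\operatorname{diam}S\le R$ for which Algorithm 1, with $\sigma_k=0$ and $\lambda_k=2L$, has $f(x_k)-f^*>\varepsilon$ for all $k\le P^{2^{m-1}}$.*

### 6.1 The construction

We begin with a convex function that has slope $-\tau_j$ in the coordinate $t_j$. Near the origin, a perturbation of height $\mathcal O(\tau_j^2)$ cancels this slope at no cost in the order of smoothness. The perturbation switches off as the next coordinate advances, and star-convexity survives when $\tau_{j+1}$ is a large multiple of $\tau_j^2$. One-sided quadratic penalties allow each level to use a single convex region.

Let $K:=128C_0m^2$, where the absolute constant $C_0\ge1$ is specified in (12) below. Define
$$\tau_1:=\frac1{KP},\qquad\tau_{j+1}:=K\tau_j^2.$$
Then $\tau_{j+1}\le\tau_j/8$ and $1/\tau_m=KP^{2^{m-1}}$. Fix an integer $T$ with $1\le T\le\tau_m^{-1/2}$. Write points of $\mathbb R^{m+T}$ as $x=(t_1,\dots,t_m,u_1,\dots,u_T)$, and set
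$$p_0:=t_m,\qquad p_i:=\sqrt T\,u_i\quad(1\le i\le T),$$
$$w_j:=t_{j+1}\quad(j\le m-2),\qquad w_{m-1}:=p_T.$$

Let $q(t):=\frac34-t$ for $t\le\frac12$ and $q(t):=(1-t)^2$ for $t\ge\frac12$. This function is convex and $2$-smooth. Fix a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define
$$W(x):=K\sum_{i=1}^{m-1}\Big(-t_i-\frac{\tau_i}2\Big)_+^2+K\sum_{i=1}^{m-2}\Big(t_i-t_{i+1}-\frac{\tau_i}2\Big)_+^2+\frac1T\sum_{i=1}^T\Big(|p_i-p_{i-1}|-\frac1{8T}\Big)_+^2,$$
$$b_j(x):=\tau_jt_j\,\zeta(4w_j)\prod_{i=1}^j\zeta(t_i/\tau_i),\qquad j=1,\dots,m-1,$$
$$H(x):=\sum_{i=1}^m\tau_iq(t_i)+W(x)+\sum_{j=1}^{m-1}b_j(x).$$
We call the last sum in $W$ the *chain*. The regions are
$$\mathcal C_k:=\{t_i\le2\tau_i\ \text{for all }i<k,\ \ t_k\ge2\tau_k\},\qquad k<m,$$
$$\mathcal C_m:=\{t_i\le2\tau_i\ \text{for all }i<m\}.$$
These polyhedra cover the space and have pairwise disjoint interiors.

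The function $W$ is $\mathcal O(K)$-smooth. Each $b_j$ is $\tau_j^2$ times a product of at most $m$ fixed compactly supported smooth functions of distinct coordinates. These coordinates are scaled by factors at most $4/\tau_j$, since $\tau_{m-1}\sqrt T\le1$. Hence the second partial derivatives of $b_j$ are bounded by an absolute constant. It follows that $H$ is $L_0$-smooth, where $L_0\ge1$ is an absolute constant times $m^2$.

**Proposition 6.1** *The function $H$ is PWSC with respect to $\mathcal C_1,\dots,\mathcal C_m$. Each region has a center of norm at most $\sqrt{m+1}$, and $\min H=0$.*

*Proof* Fix $k$. Conditions and terms involving the index $k-1$ are omitted when $k=1$. Define
$$Z_k:=\{x\in\mathcal C_k:\ W(x)=0,\ \ t_{k-1}=2\tau_{k-1},\ \ t_i=1\ \text{for all }i\ge k\}.$$
This set contains the point whose remaining coordinates are given by $t_i=0$ for $i\le k-2$ and $p_1=\dots=p_T=1$. That point has norm at most $\sqrt{m+1}$.

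Let $a\in Z_k$ be arbitrary. From $W(a)=0$ and $a\in\mathcal C_k$, we obtain
$$|p_T(a)-1|\le\tfrac18,\qquad-\tfrac12\tau_i\le t_i(a)\le2\tau_{i+1}+\tfrac12\tau_i\le\tfrac34\tau_i\quad(i\le k-2).\tag{11}$$
For a differentiable function $\phi$, write
$$E[\phi](x):=\langle\nabla\phi(x),x-a\rangle-\phi(x)+\phi(a).$$
This expression is linear in $\phi$, and it is nonnegative when $\phi$ is convex. We will show that $E[H]\ge0$ on $\mathcal C_k$.

*The convex part.* Each term of $W$ is a multiple of $\psi_+^2$, where $\psi$ is convex and $\psi(a)\le0$. Hence $E[W]\ge W$. Moreover, $q'(t)(t-1)-q(t)\ge\min\{(1-t)^2,\frac14\}$. Therefore,
$$E\Big[H-\sum_jb_j\Big](x)\ge D(x):=W(x)+\sum_{i\ge k}\tau_i\min\{(1-t_i)^2,\tfrac14\}.$$

*The perturbations.* For $j\ge k$, both $b_j$ and $\nabla b_j$ vanish on $\mathcal C_k$, so $E[b_j]=0$ there. Let $j<k$. We have $|b_j|\le2\tau_j^2$. On the support of $b_j$, the definition of $Z_k$ and (11) give $|t_i-t_i(a)|\le4\tau_i$ for $i\le j$, and $|w_j-w_j(a)|\le2$. The partial derivatives of $b_j$ with respect to $t_i$ and $w_j$ are $\mathcal O(\tau_j^2/\tau_i)$ and $\mathcal O(\tau_j^2)$, respectively. Thus, for a constant $C_0$ depending only on $\zeta$,
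$$|E[b_j](x)|\le C_0m\tau_j^2.\tag{12}$$
We claim that, for $x\in\mathcal C_k$,
$$E[b_j](x)\ne0\quad\Longrightarrow\quad D(x)\ge K\tau_j^2/64.\tag{13}$$

First let $j=k-1$. Then $b_j(a)=0$, so $E[b_j](x)\ne0$ forces $|w_j|<\frac12$. There are three possibilities.

- If $k<m$, then $t_k<\frac12$, and so $D(x)\ge\tau_k/4$.
- If $k=m$ and $t_m\le\frac34$, then $D(x)\ge\tau_m/16$.
- If $k=m$ and $t_m>\frac34$, then $\sum_i(|p_i-p_{i-1}|-\frac1{8T})_+\ge\frac18$. By the Cauchy–Schwarz inequality, the chain is at least $1/(64T^2)\ge\tau_m/64$.

Since $\tau_k=K\tau_j^2$, this proves (13) for $j=k-1$.

Now let $j\le k-2$. On the set
$$\{|t_i|\le\tau_i\ \text{for all }i\le j,\ \ |t_{j+1}|\le\tfrac14\},$$
the function $b_j$ has the same value and gradient as the linear function $\tau_jt_j$. This set contains $a$, so $E[b_j](x)\ne0$ forces $x$ to lie outside it. Since $x\in\mathcal C_k$, we have $t_{i+1}\le2\tau_{i+1}\le\tau_i/4$ for all $i\le j$. Again there are three possibilities.

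- If $t_{j+1}<-\frac14$, then the first sum in $W$ is at least $K/64$.
- If $t_i<-\tau_i$ for some $i\le j$, then the first sum is at least $K\tau_i^2/4$.
- If $t_i>\tau_i$ for some $i\le j$, then the second sum is at least $K\tau_i^2/16$.

This completes the proof of (13). By (12), (13) and the choice of $K$, we have $\sum_j|E[b_j]|\le D/2$ on $\mathcal C_k$. Consequently,
$$E[H](x)\ge D(x)/2\ge0,\qquad\forall x\in\mathcal C_k.\tag{14}$$

*Conclusion.* For $x\in\mathcal C_k$ and $s\in(0,1]$, let
$$\theta(s):=\frac{H(a+s(x-a))-H(a)}s.$$
Then $\theta'(s)=E[H](a+s(x-a))/s^2\ge0$. The resulting inequality $\theta(s)\le\theta(1)$ is star-convexity with respect to $a$.

At $a$, the gradient of $b_i$ cancels that of $\tau_iq(t_i)$ for every $i\le k-2$. The only remaining nonzero gradient is that of $\tau_{k-1}q(t_{k-1})$. Hence
$$\theta(0^+)=\langle\nabla H(a),x-a\rangle=\tau_{k-1}(2\tau_{k-1}-t_{k-1})\ge0,$$
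and $a$ minimizes $H$ on $\mathcal C_k$. If $x$ is another minimizer, then $\theta$ vanishes identically. This gives $t_{k-1}=2\tau_{k-1}$ and, by (14), $D(x)=0$, so that $x\in Z_k$. Thus $Z_k$ is the whole set of regional minimizers, and $H$ is PWSC.

Finally, $H$ and $\nabla H$ vanish on $Z_1$, so $\min H=0$ by Theorem 3.1. □

### 6.2 Proof of Theorem 6.1

*Embedding.* We rotate $H$ and make it radial far from the origin, so that distant queries reveal nothing. Let $M(s)$ equal $0$ for $s\le-1$, $(s+1)^2/4$ for $|s|\le1$, and $s$ for $s\ge1$. Put
$$B:=L_0(m+1),\qquad\rho(x):=2L_0\|x\|^2-3B,\qquad\Phi(h,r):=r+B\,M\Big(\frac{h-r}B\Big).$$
The function $\Phi$ is convex and nondecreasing in each argument, and $\Phi(h,r)\ge\max\{h,r\}$. For an $n\times(m+T)$ matrix $U$ with orthonormal columns, define
$$F(x):=\Phi\big(H(U^\top x),\rho(x)\big).$$
By Proposition 6.1 and smoothness, $0\le H(y)\le L_0\|y\|^2+B$. It follows that
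$$F(x)=H(U^\top x)\ \text{ if }\|x\|^2\le m+1,\qquad F(x)=\rho(x)\ \text{ if }\|x\|^2\ge5(m+1).\tag{15}$$

On the ball $\|x\|^2\le5(m+1)$, the gradients of $H\circ U^\top$ and $\rho$ have norm $\mathcal O(L_0\sqrt m)$. Hence $F$ is $L_*$-smooth for some $L_*=\mathcal O(m^2)$, which we take to be at least $12$. Since $F\ge\rho$ and $F(0)\le B$, the level set $\{F\le F(0)\}$ has diameter at most $R_*:=3\sqrt{m+1}$.

Take as regions the preimages of the $\mathcal C_k$ under $U^\top$. By (15) and $F\ge H\circ U^\top$, the functions $F$ and $H\circ U^\top$ have the same regional optimal values, attained within distance $R_*$ of the origin. Moreover, every regional minimizer of $F$ is one of $H\circ U^\top$. The convexity of $\rho$, together with the convexity and monotonicity of $\Phi$, now shows that $F$ is PWSC. Also, $\min F=0$.

The function
$$f(x):=\frac{LR^2}{L_*R_*^2}\,F\Big(\frac{R_*}Rx\Big)$$
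is therefore admissible. A gap of $3\tau_1/4$ for $F$ corresponds to the gap $3m^5\varepsilon/(4cKL_*R_*^2)$ for $f$. Since $KL_*R_*^2=\mathcal O(m^5)$, this exceeds $\varepsilon$ if $c$ is a small enough absolute constant. It thus suffices to show that $F\ge3\tau_1/4$ at the points in question.

*Proof of (a).* Take $T:=\lfloor P^{2^{m-2}}\rfloor$ and $\beta:=\min\{\tau_{m-1}/8,\,T^{-3/2}/16\}$. For $1\le r\le T$, define the open set
$$\Omega_r:=\{|t_i|<\beta\ \text{for all }i<m,\ \ |u_i|<\beta\ \text{for all }i\ge r\}.$$
On $\Omega_r$, we have $b_j=\tau_jt_j$ for every $j$. The first two sums in $W$ vanish there, as do the chain terms of index larger than $r$. So $H$ coincides on $\Omega_r$ with
$$H_r:=\frac34\sum_{i<m}\tau_i+\tau_mq(t_m)+\frac1T\sum_{i=1}^r\Big(|p_i-p_{i-1}|-\frac1{8T}\Big)_+^2.$$
This function depends only on $t_m,u_1,\dots,u_r$, and it is at least $3\tau_1/4$.

Define $F_r$ like $F$, with $H_r$ in place of $H$. The value $H_r(y)$ is at most the value of $H$ at the point obtained from $y$ by setting $t_1=\dots=t_{m-1}=0$. Hence $F_r=\rho$ for $\|x\|^2\ge5(m+1)$, as in (15).

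Fix the seed of the method and choose $U$ uniformly at random. Consider the auxiliary run in which the $r$-th query $z_r$ is answered with $F_r$. Then $z_r$ is determined by the columns of $U$ belonging to $t_m,u_1,\dots,u_{r-1}$. Given these columns, each remaining column $\xi$ is uniform on the unit sphere of a subspace of dimension $n-r$. By Chebyshev's inequality,
$$\Pr\big(\|z_r\|^2\le5(m+1)\ \text{ and }\ |\langle\xi,z_r\rangle|\ge\beta\big)\le\frac{5(m+1)}{\beta^2(n-T)}.$$

There are at most $T(m+T)$ pairs $(r,\xi)$. For large $n$, with probability at least $1/2$, every $r\le T$ therefore satisfies either $\|z_r\|^2>5(m+1)$ or $U^\top z_r\in\Omega_r$. In both cases, $F=F_r$ near $z_r$ and $F(z_r)\ge3\tau_1/4$. On this event, induction on $r$ shows that the true run coincides with the auxiliary run. Averaging over the seed gives a fixed $U$ for which the method fails with probability at least $1/2$.

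*Proof of (b).* Take $T=1$, let $U$ be the identity, and let $\lambda=2L_*\ge24$. The proximal subproblems are strongly convex, so each has a unique stationary point.

On the subspace $Y:=\{t_1=\dots=t_{m-1}=0\}$, the function $H$ is convex and at least $3\tau_1/4$, and $H(0)-\min_YH=3\tau_m/4$. Let $\{y_k\}$ be the exact proximal sequence of $H|_Y$ starting from $0$. Sufficient decrease and the Cauchy–Schwarz inequality give
$$\|y_k\|^2\le k\sum_{i<k}\|y_{i+1}-y_i\|^2\le\frac{3k\tau_m}{2\lambda}\le\frac1{16},\qquad\forall k\le1/\tau_m.$$
At points of $Y$ of norm at most $1/4$, we have $F=H$ and $\nabla F=\nabla H\in Y$. Hence these $y_k$ are also the iterates of Algorithm 1 for $F$. Since $1/\tau_m\ge P^{2^{m-1}}$, the proof is complete. □

**Remark 6.1** The same function has $\|\nabla F(0)\|=\tau_m$ and $F(0)-\min F\ge3\tau_1/4$. Letting $P\to\infty$ shows that the exponent $2^{m-1}$ in Corollary 3.1 is also optimal.

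## 7 Final remark

For regular functions, piecewise quasar-convexity is a global condition, since it leaves no stationary points other than global minimizers. For smooth functions, the number of regions determines the exponent of the dimension-free complexity exactly. Each additional region doubles this exponent, whereas under piecewise strong quasar-convexity the number of regions affects the iteration count only polynomially.

Three questions remain open here. Theorem 6.1(a) needs a dimension larger than the number of queries, so it does not determine the best bound when polynomial dependence on $n$ is allowed. Our lower bound is proved for $\gamma=1$, and we do not know whether the dependence on $\gamma$ and the logarithmic factors in Theorem 5.1 are necessary. Finally, the squaring of the slopes is tied to a bound on second derivatives, and it would be interesting to find the exponent when higher derivatives are bounded as well.
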